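# On Posterior Convergence from Prior Mass for Sums of Independent Random Functions

Claude

*Autonomous unpublished manuscript*

*Sulla Convergenza della Legge Finale per Somme di Funzioni Aleatorie Indipendenti*

**Riassunto:** Nella regressione non parametrica con errori gaussiani, la massa che la legge iniziale assegna agli intorni della vera funzione non basta, in generale, a garantire la corrispondente velocità di convergenza della legge finale. Si dimostra che essa basta, a meno di un fattore logaritmico ineliminabile, quando la funzione è a priori una somma di addendi indipendenti, ciascuno di complessità modesta. Il numero degli addendi è arbitrario e non si richiedono limitatezza, ortogonalità o code leggere. Si ottengono inoltre risultati di adattività per misture con pesi arbitrari e per serie a code pesanti, e velocità di convergenza per reti neurali di larghezza arbitrariamente grande.

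**Keywords:** adaptation, heavy-tailed priors, neural networks, posterior contraction, small ball probability.

## 1. Introduction

Theorems on posterior convergence rates ask the prior to give enough weight to neighbourhoods of the true function. They also ask for control of the prior everywhere else, which is often the harder part. We show that, for a large class of priors, the first requirement supplies the second.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=r_0(X)+\xi .$$
Here $X$ has an arbitrary law $P_X$ on $\mathbb X\subset\mathbb R^p$, the error $\xi\sim N(0,\sigma^2)$ is independent of $X$, $\sigma$ is known, and $r_0\in L_2(P_X)$. Write $\|\cdot\|$ for the norm of $L_2(P_X)$ and
$$\rho(r,r_0)=\big\|\,|r-r_0|\wedge1\,\big\| .$$
The metric $\rho$ is equivalent to the Hellinger distance, and to the $L_2$ distance on uniformly bounded sets. Let $P_r$ be the law of the sample under $r$, put $P_0=P_{r_0}$, and let $R_n(r)=dP_r/dP_0$. A prior $\Pi$ has posterior $d\Pi_n(r)=R_n(r)\,d\Pi(r)/\mathcal L_n$, where $\mathcal L_n=\int R_n\,d\Pi$. The *prior mass condition* is
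$$\Pi(\|r-r_0\|\le\epsilon)\ge e^{-n\epsilon^2},\qquad n\epsilon^2\ge1. \tag{1}$$

The theory of Ghosal *et al.* (2000) turns (1) into a rate once a *sieve* is found, that is, a set of moderate entropy carrying all but an exponentially small part of the prior. Scricciolo (n.d.) proposed that no sieve is needed for uniformly bounded functions, so that a mixture $\sum_qw_q\Pi_q$ would adapt whenever one component satisfies (1). That paper also asked whether boundedness can be dropped. Its argument reads $R_n$ as the square root of a likelihood ratio with variance $\sigma^2/2$ and bounds its mean by a Hellinger affinity. This step fails, because $\mathbb E_0R_n(r)=1$ for every $r$. Proposition 1 below shows that (1) by itself does not give the rate $\epsilon$.

Two remedies are known. The first changes the procedure: if the likelihood is raised to a power less than one, (1) suffices (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya *et al.*, 2019). Agapiou and Castillo (2024) take this route for heavy-tailed series priors outside the white noise model, noting that sieves seem out of reach, and so do Nguyen *et al.* (2026) for shallow networks. Castillo and Egels (2025) obtain a similar effect from a special prior on the error variance. The second remedy derives a sieve from an isoperimetric inequality for the prior. This works for Gaussian priors (van der Vaart and van Zanten, 2008, building on Kuelbs and Li, 1993) and for $p$-exponential priors (Agapiou *et al.*, 2021). For rates in the integrated norm under Gaussian and series priors, see Rosa (2025).

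We prove that independence can take the place of Gaussianity. Suppose that the prior is the law of a sum of independent random functions, each of which is simple when taken alone. Then (1) makes the ordinary posterior converge at rate $\epsilon\sqrt{\log n}$, and the logarithm cannot be removed. The terms may be arbitrarily many, unbounded, heavy-tailed and far from orthogonal. Section 2 contains this theorem, a version for mixtures with arbitrary weights, and applications. Section 3 discusses what remains open.

## 2. Main Result

Fix $n\ge3$; the prior may depend on $n$. We call $\Pi$ an *independent-sum prior* if it is the law of $S=\sum_jW_j$, a finite or almost surely convergent series of independent random elements of $L_2(P_X)$.

Every prior is such a sum with one term, so the individual terms must be restricted. Given a *dictionary* $\psi_1,\psi_2,\dots$ in $L_2(P_X)$, let
$$a_m(f)=\min_{l\le m}\operatorname{dist}(f,\mathbb R\psi_l).$$
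We assume that, for some dictionary and some $H\ge\log n$,
$$\sum_j\mathbb E\big[1\wedge n^2a_m(W_j)^2\big]\le m^{-1/H}\qquad\text{for all real }m\ge e^H. \tag{2}$$
This holds with $H=C(b,\delta)\log n$ as soon as, for some $b,\delta>0$,
$$\sum_j\mathbb E\big[1\wedge a_m(W_j)^2\big]\le n^b\,m^{-\delta}\qquad\text{for all }m\ge1. \tag{3}$$
Neither condition involves $r_0$ or $\epsilon$.

**Theorem 1** *If an independent-sum prior satisfies (1) and (2), then*
$$\mathbb E_0\int\rho^2(r,r_0)\,d\Pi_n(r)\le CH\epsilon^2, \tag{4}$$
*where $C$ depends only on $\sigma$.*

The proof uses four lemmas. The first two show that (1) forces the sum to lie close to the span of about $n\epsilon^2$ dictionary elements, after translation by $r_0$. Positive constants $c,C$ may change from line to line, and are absolute in Lemmas 1 and 2. We use two published inequalities.

- *Hanson–Wright* (Rudelson and Vershynin, 2013, Theorem 1.1). If $\eta$ is a vector of independent uniform signs and $0\preceq T\preceq I$, then
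$$\Pr(|\eta'T\eta-\operatorname{tr}T|>u)\le2e^{-cu}\qquad\text{for }u\ge\tfrac12\operatorname{tr}T. \tag{5}$$
- *Self-bounding functions* (Boucheron *et al.*, 2013, Theorem 6.12). Let $d\ge0$ be a function of finitely many independent variables, and let $d_j$ be a function of all but the $j$th. If $0\le d-d_j\le1$ and $\sum_j(d-d_j)\le d$, then
$$\mathbb Ee^{td}\le\exp\{(e^t-1)\mathbb Ed\}\qquad\text{for all }t\in\mathbb R. \tag{6}$$

For functions $f_1,\dots,f_N$ with Gram matrix $G$, put $F=G(I+G)^{-1}$ and define the *effective dimension* $d=d(f_1,\dots,f_N)=\operatorname{tr}F$.

**Lemma 1** *Let $\eta_1,\dots,\eta_N$ be independent uniform signs.*

*(a) $\Pr(\|\sum_j\eta_jf_j\|^2<d/2)\le2e^{-cd}$.*

*(b) Let $k\ge d$ be a positive integer. With probability at least $1-2e^{-ck}$, the sum $\sum_j\eta_jf_j$ is within $4\sqrt k$ of the span of at most $3k$ of the $f_j$.*

*(c) If the $f_j$ are independent random functions, then $d$ satisfies (6).*

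*Proof.* (a) We have $\|\sum_j\eta_jf_j\|^2=\eta'G\eta\ge\eta'F\eta$. Apply (5).

(b) We first choose a set $J$ by volume sampling (cf. Deshpande *et al.*, 2006). Give $J\subset\{1,\dots,N\}$ the probability $\det G_J/\det(I+G)$. Differentiating $\det(I+tG)=\sum_Jt^{|J|}\det G_J$ at $t=1$ gives $\mathbb E|J|=d$. Let $f_j^\perp$ be the component of $f_j$ orthogonal to $\{f_i:i\in J\}$. For $j\notin J$ we have $\det G_{J\cup\{j\}}=\|f_j^\perp\|^2\det G_J$, so $\mathbb E\sum_j\|f_j^\perp\|^2=\mathbb E|J|$. We can therefore fix $J$ with
$$|J|+\sum_j\|f_j^\perp\|^2\le2k .$$

Put $v=F\eta$. Since $(I-F)G(I-F)=F-F^2$,
$$\sum_jv_j^2+\Big\|\sum_j(\eta_j-v_j)f_j\Big\|^2=\eta'F\eta .$$
By (5), this is at most $2k$ with the stated probability. On that event $z=\sum_j|v_j|\,\|f_j^\perp\|\le2k$, by the Cauchy–Schwarz inequality.

Now use Maurey's argument (Pisier, 1981). The function $\sum_jv_jf_j^\perp$ is the mean of a random multiple of a single $f_j^\perp$, of norm $z$. Some average of $k$ such multiples is therefore within $z/\sqrt k\le2\sqrt k$ of it. Adding their indices to $J$ gives at most $3k$ functions, and the total error is at most $\sqrt{2k}+2\sqrt k$.

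(c) Let $M=(I+G)^{-1}=I-F$, and let $d_j$ be the effective dimension with $f_j$ removed. By the Schur complement formula, deleting row and column $j$ from $I+G$ leaves a matrix whose inverse has trace $\operatorname{tr}M-(M^2)_{jj}/M_{jj}$. Thus $d-d_j=1-(M^2)_{jj}/M_{jj}$. Since $M_{jj}^2\le(M^2)_{jj}\le M_{jj}$, we get $0\le d-d_j\le F_{jj}\le1$, and $\sum_jF_{jj}=d$. $\square$

Let $S'=\sum_jW_j'$ be an independent copy of $S$, and put $\tilde W_j=W_j-W_j'$. For $\lambda>0$, define the increasing limit
$$D(\lambda)=\lim_{N\to\infty}\mathbb E\,d(\sqrt\lambda\,\tilde W_1,\dots,\sqrt\lambda\,\tilde W_N).$$
Note that $D(\lambda)\le D(s\lambda)\le sD(\lambda)$ for $s\ge1$. The sieves will be built from the sets
$$\Sigma(L)=\bigcup\Big\{\operatorname{span}(\psi_l:l\in J):\ \sum_{l\in J}\log(nl)\le L\Big\}.$$

**Lemma 2** *(a) $D(\lambda)$ is finite and, for every $f\in L_2(P_X)$,*
$$\Pi\big(\lambda\|r-f\|^2<D(\lambda)/16\big)\le2e^{-cD(\lambda)}.$$

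*(b) If (2) holds, $\lambda\le n$ and $1+D(\lambda)\le K\le n$, then*
$$\Pr\big(\lambda\operatorname{dist}^2(S-S',\Sigma(CKH))>CK\big)\le Ce^{-K}.$$

*Proof.* (a) Take first a finite sum. By (6) with $t=-\log2$, the effective dimension of the $\sqrt\lambda\,\tilde W_j$ is below $D(\lambda)/2$ with probability at most $e^{-D(\lambda)/8}$. Multiplying the $\tilde W_j$ by independent signs does not change their joint law. Lemma 1(a) therefore gives
$$\Pr\big(\lambda\|S-S'\|^2<D(\lambda)/4\big)\le3e^{-cD(\lambda)}.$$
Fatou's lemma extends this to convergent series, and also excludes $D(\lambda)=\infty$. The left side is at least the square of the probability in (a).

(b) By Fatou's lemma we may again take a finite sum. We begin by rounding the terms. Let $\ell(f)$ be the least integer $t\ge1$ with $a_{\exp(tH)}(f)\le1/n$. Let $\bar f$ be the projection of $f$ on the nearest line $\mathbb R\psi_l$ with $l\le e^{\ell(f)H}$, taking the first in case of ties. Then $\|f-\bar f\|\le n^{-1}\wedge a_{\exp(H)}(f)$, and (2) gives
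$$\sum_j\Pr(\ell(W_j)>t)\le e^{-t}\quad(t=1,2,\dots),\qquad\sum_j\mathbb E\|W_j-\bar W_j\|^2\le n^{-2}.$$
Put $V_j=\bar W_j-\bar W_j'$ and $U_j=\tilde W_j-V_j$. Each of these two sequences has independent symmetric terms. Moreover, $\|U_j\|\le2/n$ and $\sum_j\mathbb E\|U_j\|^2\le4/n^2$.

Let $k=\lceil C_1K\rceil$, with $C_1$ a large absolute constant. Each of the following three steps discards an event of probability at most $Ce^{-K}$.

*The rounded sum.* The Gram matrices satisfy $G_V\preceq2G_{\tilde W}+2G_U$. The map $G\mapsto\operatorname{tr}G(I+G)^{-1}$ has gradient $(I+G)^{-2}$, which lies between $0$ and $I$, and it at most doubles when $G$ is doubled. Hence the effective dimension $d_V$ of the $\sqrt\lambda\,V_j$ satisfies
$$\mathbb Ed_V\le2D(\lambda)+8\lambda/n^2\le3K .$$
By (6), $\Pr(d_V>k)\le e^{6K-k}$. By Lemma 1(b), we may then assume that $\sum_jV_j$ is within $4\sqrt{k/\lambda}$ of the span of at most $3k$ of the $V_j$.

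*The dictionary indices.* Let $\Xi=\sum_j(\ell(W_j)+\ell(W_j')-2)$. By independence,
$$\mathbb Ee^{\Xi/2}\le\exp\Big(2\sum_{t\ge1}e^{t/2}e^{-t}\Big)\le e^4,$$
so we may assume $\Xi\le k$. The index $l$ used for $\bar f$ has $\log(nl)\le(1+\ell(f))H$. Any $3k$ of the $V_j$ therefore span a subspace of $\Sigma((12k+\Xi)H)\subset\Sigma(13kH)$.

*The rounding error.* The variable $n^2\sum_j\|U_j\|^2/4$ is a sum of independent $[0,1]$-valued terms and has mean at most one. It exceeds $k$ with probability at most $e^{2-k}$. Applying (5) to $G_U/\operatorname{tr}G_U$ with $u=k$, we may thus assume
$$\lambda\Big\|\sum_jU_j\Big\|^2\le\lambda(1+k)\frac{4k}{n^2}\le\frac{8k^2}{n}\le CK .$$
The three steps together prove (b). $\square$

The sets $\Sigma(L)$ are unbounded, so we test against them with bounded scores, in the spirit of Baraud *et al.* (2017). Put $\Delta_L(r)=\operatorname{dist}(r,\mathbb Rr_0+\Sigma(L))$.

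**Lemma 3** *There are $c_2,C_2>0$, depending only on $\sigma$, with the following property. For every $L\ge\log n$ there is an event $\Omega_L$ such that $P_0(\Omega_L^c)\le2e^{-L}$ and, for all $r$,*
$$P_r(\Omega_L)\le\exp\{C_2L+C_2n\Delta_L^2(r)-c_2n\rho^2(r,r_0)\}.$$

*Proof.* Let $\eta_i=\operatorname{sign}(Y_i-r_0(X_i))$ and $g(x)=2\Phi(x/\sigma)-1$, where $\Phi$ is the standard normal distribution function. Under $P_r$, the conditional mean of $\eta_i$ given $X_i$ is $h(X_i)$, where $h=g(r-r_0)$. The function $g$ is $\sigma^{-1}$-Lipschitz, and $|g(x)|\ge g(1)(|x|\wedge1)$.

Let $u$ range over the elements of $\mathbb Rr_0+\Sigma(L)$ with rational coefficients. Put
$$h_u=\frac{\lfloor ng(u)\rfloor}{n},\qquad\Lambda_u=\prod_{i=1}^n\Big(1+\tfrac12h_u(X_i)\eta_i\Big),\qquad\Omega_L=\Big\{\sup_u\Lambda_u\le e^{9L}\Big\}.$$
Given the design, the vector $(h_u(X_i))_{i\le n}$ is determined by at most $2n^2$ comparisons of a value $u(X_i)$ with a fixed threshold. A linear space of dimension $v$ has pseudo-dimension $v$, so by Sauer's lemma it produces at most $(2n^2+1)^v\le n^{3v}$ such vectors (Anthony and Bartlett, 1999). Summing over the sets $J$ that define $\Sigma(L)$, their total number is at most
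$$\sum_Jn^{3(|J|+1)}\le n^3e^{5L}\prod_{l\ge1}\big(1+n^3(nl)^{-5}\big)\le2e^{8L}.$$
Under $P_0$, each $\Lambda_u$ has conditional mean one given the design. Markov's inequality and a union bound give the first claim.

Under $P_r$, the reciprocal of one factor of $\Lambda_u$ has conditional mean
$$\frac{4-2h_uh}{4-h_u^2}=1+\frac{(h_u-h)^2-h^2}{4-h_u^2}\le1+\frac{(h_u-h)^2}{3}-\frac{h^2}{4}.$$
Therefore
$$P_r(\Omega_L)\le e^{9L}\,\mathbb E_r\Lambda_u^{-1}\le\exp\{9L+n\|h_u-h\|^2/3-n\|h\|^2/4\}.$$
Finally, $\|h_u-h\|\le\|u-(r-r_0)\|/\sigma+1/n$ and $\|h\|\ge g(1)\rho(r,r_0)$. Take the infimum over $u$. $\square$

The last lemma follows the scheme of Ghosal *et al.* (2000). Put $\kappa=c_2/(2C_2)$.

**Lemma 4** *Assume (1). Suppose that, for some $A\ge1$ and $\gamma\in(0,1]$,*
$$\Pi\big(n\Delta^2_{AKH}(r)>AK+\kappa n\rho^2(r,r_0)\big)\le Ae^{-\gamma K}\quad\text{whenever }An\epsilon^2\le K\le n/A. \tag{7}$$
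*Then (4) holds, with $C$ depending only on $\sigma$, $A$ and $\gamma$.*

*Proof.* If $\|r-r_0\|\le\epsilon$, then $\mathbb E_0|\log R_n(r)|\le\sqrt n\,\epsilon/\sigma+n\epsilon^2/(2\sigma^2)$. Restricting $\Pi$ to this ball and using Jensen's inequality gives
$$\mathbb E_0(\log\mathcal L_n)_-\le Cn\epsilon^2. \tag{8}$$

Let $M=\max\{A,(4C_2A+2)/c_2\}$ and $B_K=\{r:n\rho^2(r,r_0)>MKH\}$. If $r\in B_K$ lies outside the set in (7), Lemma 3 gives
$$\mathbb E_0[R_n(r)\mathbb I_{\Omega_{AKH}}]=P_r(\Omega_{AKH})\le e^{-K}.$$
For every other $r$ this expectation is at most one. Hence, for $K$ as in (7),
$$\mathbb E_0\Pi_n(B_K)\le2e^{-K}+(A+1)e^{-\gamma K/2}+P_0(\log\mathcal L_n<-\gamma K/2).$$
For $K>n/A$ the set $B_K$ is empty, since $\rho\le1$. Integrating over $K>0$,
$$\frac n{MH}\,\mathbb E_0\int\rho^2(r,r_0)\,d\Pi_n(r)\le An\epsilon^2+C+\frac2\gamma\,\mathbb E_0(\log\mathcal L_n)_- .$$
Now apply (8). $\square$

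*Proof of Theorem 1.* By (1) and Lemma 2(a), either $D(n)\le16n\epsilon^2$ or $e^{-n\epsilon^2}\le2e^{-cD(n)}$. In both cases $1+D(n)\le Cn\epsilon^2$.

Apply Lemma 2(b) with $\lambda=n$. The event $\|S'-r_0\|\le\epsilon$ is independent of $S$ and has probability at least $e^{-n\epsilon^2}$. On it, $S-r_0$ is within $\epsilon$ of $S-S'$. So, for a large absolute constant $A$,
$$\Pi\big(n\operatorname{dist}^2(r-r_0,\Sigma(AKH))>AK\big)\le Ce^{n\epsilon^2-K}\le Ae^{-K/2} \tag{9}$$
whenever $An\epsilon^2\le K\le n$. This implies (7), and Lemma 4 applies. $\square$

**Corollary 1** *In Theorem 1, suppose also that $\|r_0\|_\infty\le B$. Let $\hat r_n$ be the posterior mean of $r$ truncated to $[-B,B]$. Then*
$$\mathbb E_0\|\hat r_n-r_0\|^2\le C(1\vee4B^2)H\epsilon^2 .$$

*Proof.* The truncated function differs from $r_0$ by at most $|r-r_0|\wedge2B$. Apply Jensen's inequality and (4). $\square$

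We turn to mixtures. Only the mixture as a whole needs to satisfy (1), so most components may be far too rough. Because $\Sigma(L)$ is common to all components, there is no condition on the mixing law.

**Theorem 2** *Let $\Pi_q$ be independent-sum priors, each invariant under $r\mapsto-r$, that satisfy (2) with the same dictionary and the same $H$. Suppose that, for some $A_0\ge1$ and $\beta\in(0,1]$, their functions $D_q$ satisfy*
$$D_q(s\lambda)\le A_0s^{1-\beta}\big(1+D_q(\lambda)\big)\qquad\text{for all }s,\lambda\ge1. \tag{10}$$
*Let $w$ be any probability measure on the index set. Let $\Pi\le A_0\int\Pi_q\,w(dq)$ be a prior carried by $\{\|r\|_\infty\le B\}$, and let $\|r_0\|_\infty\le B$. If $\Pi$ satisfies (1), its posterior mean $\hat r_n$ satisfies*
$$\mathbb E_0\|\hat r_n-r_0\|^2\le\mathbb E_0\int\|r-r_0\|^2\,d\Pi_n(r)\le CH\epsilon^2,$$
*where $C$ depends only on $\sigma$, $B$, $A_0$ and $\beta$.*

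*Proof.* On $\{\|r\|_\infty\le B\}$ we have $\|r-r_0\|\le(1\vee2B)\rho(r,r_0)$. By Lemma 4, it is enough to show that the part of the set in (7) where $\|r\|_\infty\le B$ has $\Pi_q$-probability at most $Ce^{-cK}$, for every $q$. We take $A>64B^2$.

If $D_q(1)\ge K$, Lemma 2(a) with $\lambda=1$ and $f=r_0$ already gives $\Pi_q(\|r\|_\infty\le B)\le2e^{-cK}$.

Otherwise, let $\lambda$ be the largest number in $[1,n]$ with $D_q(\lambda)\le K$. For a constant $s\ge1$ to be chosen, put $\lambda'=(s\lambda)\wedge n$ and $K'=3A_0s^{1-\beta}K$. By (10), $1+D_q(\lambda')\le K'$. Also $K'\le n$ if $A$ is large.

By symmetry, Lemma 2(b) applies to both $S-S'$ and $S+S'$. Adding them, we find that outside probability $Ce^{-K}$,
$$\operatorname{dist}^2(S,\Sigma(CK'H))\le CK'/\lambda' .$$
If $\lambda'<n$, then $D_q(\lambda)=K$ by continuity. Lemma 2(a) then gives $K/\lambda\le16\|S-r_0\|^2$ outside probability $2e^{-cK}$. In either case,
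$$n\operatorname{dist}^2(S,\Sigma(CK'H))\le CK'+CA_0s^{-\beta}\,n\|S-r_0\|^2,$$
with $C$ absolute. Choose $s$ so that $CA_0s^{-\beta}(1\vee2B)^2\le\kappa$, and then choose $A$ large. $\square$

For a countable mixture, it is enough that the component containing the truth satisfy (1). Its weight $w_q$ only adds $\log(1/w_q)$ to $n\epsilon^2$.

The next result shows that the logarithm is necessary and that neither (2) nor (10) can simply be omitted. Part (b) uses the random-sign alternatives of Ingster (1993).

**Proposition 1** *Let $P_X$ be uniform on $[0,1]$, $\sigma=1$ and $r_0=0$. The priors below are carried by $\{\|r\|_\infty\le1\}$.*

*(a) There is a fixed independent-sum prior satisfying (3) such that, along a sequence of sample sizes, (1) holds with $\epsilon^2=5n^{-3/4}$ and $\Pi_n(\|r\|^2\ge\epsilon^2\log n/160)\to1$ in probability.*

*(b) For every $n$ there is a mixture of two symmetric independent-sum priors, each satisfying (2) with $H=\log n$, such that (1) holds with $\epsilon^2=1/n$ but, for large $n$, $\mathbb E_0\int\|r\|^2d\Pi_n\ge cn^{-3/4}$.*

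*Proof.* (a) Let $n_k=16^{2^k}$ for $k\ge1$. Generation $k$ consists of $n_k^{1/2}$ intervals of length $n_k^{-3/4}$, and all intervals of all generations are disjoint. Independently on each interval of generation $k$, let $r=b_k$ with probability $\pi_k=n_k^{-1/4}$, where $b_k^2=n_k^{-1/4}(\log n_k)/16$. Let $r=0$ otherwise.

Generation $k$ contributes $n_k^{-3/4}(\log n_k)/16$ to $\mathbb E\|r\|^2$. Hence (3) holds with $\delta=1$ for the indicators of the intervals, listed by generation.

Take $n=n_k$ with $k$ large. The first $k$ generations vanish with probability at least $\exp(-4n^{1/4})$, and the later ones have mean squared norm $o(1/n)$. This gives (1).

The intervals remain independent under the posterior. With probability tending to one, each interval $l$ of generation $k$ contains at most $2n^{1/4}$ design points. Given such a design, the likelihood ratios $L_l$ of these intervals are independent, with mean one and second moment at most $n^{1/8}$. The posterior probability that $r\ne0$ on interval $l$ is at least $\pi_kL_l-\pi_k^2L_l^2$. By the inequalities of Chebyshev and Markov, these lower bounds sum to $(1+o_P(1))n^{1/4}$. So, with posterior probability tending to one, $r\ne0$ on at least $n^{1/4}/2$ of the intervals. Then $\|r\|^2\ge n^{-3/4}(\log n)/32$.

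(b) Give weight $1/2$ to the point mass at zero. Under the other component, let $r$ take independent values $\pm n^{-3/8}$ on $\lfloor\sqrt n\rfloor$ equal intervals partitioning $[0,1]$. Let $v_l$ be $n^{-3/4}$ times the number of design points in interval $l$, so that $\mathbb E\sum_lv_l^2=O(1)$. For independent standard normal $\zeta_l$, the log Bayes factor of the second component is
$$\sum_l\big(\log\cosh(\sqrt{v_l}\,\zeta_l)-v_l/2\big)\ge\sum_lv_l(\zeta_l^2-1)/2-\sum_lv_l^2\zeta_l^4/12=O_P(1).$$
The expected posterior weight of this component, on which $\|r\|^2=n^{-3/4}$, is therefore bounded away from zero. $\square$

**Heavy-tailed series.** Let $(\phi_j)$ be orthonormal in $L_2(P_X)$ and $r=\sum_j\theta_j\phi_j$, with independent $\theta_j$. With $\psi_j=\phi_j$, condition (3) holds whenever $\sum_{j>m}\mathbb E[1\wedge\theta_j^2]$ decays like some power of $m$.

For example, take the prior $\theta_j=s_j\zeta_j$ of the type proposed by Agapiou and Castillo (2024), with $s_j=e^{-(\log j)^2}$ and standard Cauchy $\zeta_j$. Let $r_0=\sum_jr_{0j}\phi_j$ with $\sum_jj^{2q}r_{0j}^2\le Q$, and put $k=\lceil(n/\log^2n)^{1/(2q+1)}\rceil$. For $j\le k$, the event $|\theta_j-r_{0j}|\le1/n$ has probability at least $e^{-C\log^2n}$. With probability tending to one, $\theta_j^2\le s_j$ for all $j>k$. Hence (1) holds with
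$$\epsilon=C\big(n^{-1}\log^2n\big)^{q/(2q+1)}.$$
By Theorem 1, the ordinary posterior attains the rate $n^{-q/(2q+1)}$ in $\rho$, up to logarithms, for every $q>0$ and uniformly over each ellipsoid. Neither $r_0$ nor the prior draws need be bounded.

The truncation in $\rho$ can be removed for any series prior satisfying (1) and (3) with $\psi_j=\phi_j$, provided $\sup_j\|\phi_j\|_\infty<\infty$ and $n\epsilon^4\log n\to0$. In the example this means $q>1/2$. To see it, take $K=M_nn\epsilon^2$, with $M_n\to\infty$ slowly. By (4), (8) and (9), the posterior concentrates on functions $r=r_0+u+e$ with
$$u\in\Sigma(AKH),\qquad\|e\|^2\le CM_n\epsilon^2,\qquad\rho^2(u,0)\le CM_n\epsilon^2\log n=o(1/K).$$
Such a $u$ has at most $CK$ terms, so $\|u\|_\infty\le C\sqrt K\|u\|$. It follows that $\rho(u,0)\ge\|u\|\wedge cK^{-1/2}$, and hence $\|r-r_0\|^2\le CM_n\epsilon^2\log n$.

**Wide neural networks.** Let $\mathbb X$ be bounded and let $\tau$ be Lipschitz. Put $\phi_\omega(x)=\tau(\omega_0+\sum_i\omega_ix_i)$ and $r=\sum_{j\le N}\theta_j\phi_{\omega_j}$, with independent pairs $(\theta_j,\omega_j)$.

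As dictionary, list the $\phi_\omega$ with $\omega\in2^{-i}\mathbb Z^{p+1}\cap[-2^i,2^i]^{p+1}$, for $i=0,1,\dots$ in turn. For $m\ge3^{p+1}$, the first $m$ elements contain a whole grid with $2^i\ge cm^{1/(2p+2)}$. On the corresponding cube, $a_m(\phi_\omega)\le C2^{-i}$. Thus (3) holds whenever $N$ and some fixed positive moment of the weights grow at most polynomially in $n$.

Under the scaling of Neal (1996), no upper bound on the width is needed. Let $|\tau|\le1$ and $\theta_j\sim N(0,1/N)$, and draw the $\omega_j$ independently from a law $\nu$ with a finite positive moment. The left side of (3) is at most $\int a_m(\phi_\omega)^2d\nu$, whatever $N$ is. We claim that *if the infinite-width Gaussian limit satisfies (1) with $\epsilon$, then every network of width $N\ge n$ satisfies (1) with $3\epsilon$.* Its posterior therefore converges at rate $\epsilon\sqrt{\log n}$.

For the centred Gaussian law with covariance $T_\nu=\int\phi_\omega\otimes\phi_\omega\,d\nu$, the quantity $-2\log\mathbb Ee^{-n\|r-r_0\|^2/2}$ equals
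$$\Psi(\nu)=\log\det(I+nT_\nu)+\min_{\alpha\in L_2(\nu)}\Big\{n\Big\|\int\alpha(\omega)\phi_\omega\,d\nu-r_0\Big\|^2+\int\alpha^2d\nu\Big\}.$$
By hypothesis, $\Psi(\nu)\le3n\epsilon^2$. Given the $\omega_j$, the network has this Gaussian law with $\nu$ replaced by their empirical measure $\nu_N$. Using the concavity of $\log\det$, and keeping the $\alpha$ that is optimal for $\nu$,
$$\mathbb E\Psi(\nu_N)\le\Psi(\nu)+\frac nN\int\alpha^2d\nu\le6n\epsilon^2 .$$
Jensen's inequality gives $\int e^{-n\|r-r_0\|^2/2}d\Pi\ge e^{-3n\epsilon^2}$. Hence
$$\Pi(\|r-r_0\|\le3\epsilon)\ge e^{-3n\epsilon^2}-e^{-9n\epsilon^2/2}\ge e^{-9n\epsilon^2},$$
as claimed.

**Mixtures over ellipsoids.** The prior in Scricciolo (n.d.) mixes the series $\sum_{j\le k}j^{-q-1/2}\zeta_j\phi_j$ over $k$ and $q\ge1$. There the $\zeta_j$ are standard normal, the $\phi_j$ are orthonormal and uniformly bounded, and the $q$th prior is restricted to an ellipsoid. The component $k=1$ bounds the normalizing constants from below, uniformly in $q$. Condition (3) holds with $\delta=2$. Uniformly in $k$ and $q$,
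$$D_{k,q}(\lambda)\asymp\sum_{j\le k}\big(1\wedge\lambda j^{-2q-1}\big)\asymp k\wedge\lambda^{1/(2q+1)}\qquad(\lambda\ge1),$$
so (10) holds with $\beta=2/3$. With the prior mass bound of Shen and Wasserman (2001) used in that paper, Theorem 2 gives its adaptation claim up to a factor $\sqrt{\log n}$, for arbitrary positive weights. The verification of (3) and (10) is unchanged if the $\zeta_j$ have any fixed symmetric law with unit variance.

## 3. Final Remarks

For sums of independent simple terms, a lower bound on one small ball probability produces a sieve, and the ordinary posterior achieves the rate that prior mass guarantees for tempered posteriors, up to an unavoidable factor $\sqrt{\log n}$. For particular families, such as Gaussian priors, the existing theory gives the rate without this factor. The key statement (9) does not involve the likelihood. It resembles an inverse Littlewood–Offord theorem (Tao and Vu, 2009), in which concentration of a sum forces structure on its terms. A related link between small balls and entropy was studied for stable processes by Aurzada *et al.* (2009).

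Three questions remain. Theorem 2, unlike Theorem 1, still assumes uniform boundedness. Density estimation would call for a version of (9) in the supremum norm. Finally, deep networks are not covered, since their last hidden units are neither independent nor simple.

## References

- Agapiou S., Castillo I. (2024) Heavy-tailed Bayesian nonparametric adaptation, *The Annals of Statistics*, 52, 1433–1459.
- Agapiou S., Dashti M., Helin T. (2021) Rates of contraction of posterior distributions based on $p$-exponential priors, *Bernoulli*, 27, 1616–1642.
- Anthony M., Bartlett P. L. (1999) *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.
- Aurzada F., Lifshits M., Linde W. (2009) Small deviations of stable processes and entropy of the associated random operators, *Bernoulli*, 15, 1305–1334.
- Baraud Y., Birgé L., Sart M. (2017) A new method for estimation and model selection: $\rho$-estimation, *Inventiones Mathematicae*, 207, 425–517.
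- Bhattacharya A., Pati D., Yang Y. (2019) Bayesian fractional posteriors, *The Annals of Statistics*, 47, 39–66.
- Boucheron S., Lugosi G., Massart P. (2013) *Concentration Inequalities*, Oxford University Press.
- Castillo I., Egels P. (2025) Posterior and variational inference for deep neural networks with heavy-tailed weights, *Journal of Machine Learning Research*, 26.
- Deshpande A., Rademacher L., Vempala S., Wang G. (2006) Matrix approximation and projective clustering via volume sampling, *Theory of Computing*, 2, 225–247.
- Ghosal S., Ghosh J. K., van der Vaart A. W. (2000) Convergence rates of posterior distributions, *The Annals of Statistics*, 28, 500–531.
- Ingster Yu. I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I–III, *Mathematical Methods of Statistics*, 2.
- Kuelbs J., Li W. V. (1993) Metric entropy and the small ball problem for Gaussian measures, *Journal of Functional Analysis*, 116, 133–157.
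- Neal R. M. (1996) *Bayesian Learning for Neural Networks*, Springer.
- Nguyen H. D., Westerhout J., Arbel J. (2026) Sieve-free ReLU Bayesian priors with near-minimax posterior contraction, arXiv:2610.23308.
- Pisier G. (1981) Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.
- Rosa P. (2025) $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models, arXiv:2512.20503.
- Rudelson M., Vershynin R. (2013) Hanson–Wright inequality and sub-Gaussian concentration, *Electronic Communications in Probability*, 18, no. 82.
- Scricciolo C. (n.d.) On Bayesian adaptive regression function estimation, Università "L. Bocconi", Milano.
- Shen X., Wasserman L. (2001) Rates of convergence of posterior distributions, *The Annals of Statistics*, 29, 687–714.
- Tao T., Vu V. (2009) Inverse Littlewood–Offord theorems and the condition number of random discrete matrices, *Annals of Mathematics*, 169, 595–632.
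- van der Vaart A. W., van Zanten J. H. (2008) Rates of contraction of posterior distributions based on Gaussian process priors, *The Annals of Statistics*, 36, 1435–1463.
- Walker S., Hjort N. L. (2001) On Bayesian consistency, *Journal of the Royal Statistical Society B*, 63, 811–821.
- Zhang T. (2006) From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation, *The Annals of Statistics*, 34, 2180–2210.
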